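# Fundamental Limits of Model Aggregation for Arbitrary Gradient Distributions: Linear Gaussian Coding Is Asymptotically Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model aggregation in distributed learning is a CEO problem: $K$ workers observe the global gradient in independent Gaussian noise and describe it to a server. Its limits are known when the gradient is itself Gaussian. In this paper we remove that assumption. For every gradient distribution on $\mathbb R^n$ with finite variance, with arbitrary dependence between coordinates, we prove that every code, biased or not, is asymptotically matched by a linear Gaussian scheme. In this scheme a vanishing fraction of the workers send a pilot, the server selects one matrix, and all other workers quantize a linear sketch through a Gaussian test channel. The loss vanishes as $K$ grows, uniformly in the dimension and the distribution. To first order in $K$, the coding problem therefore reduces to Bayesian linear design with a log-determinant cost. Two explicit limits follow, and neither needs the pilot: the distortion-rate function of the CEO problem with many weak agents for every memoryless source, and the capacity of the Gaussian diamond network with many weak relays.

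## I. Introduction

Large models are trained by many workers in parallel. In each iteration every worker computes a stochastic gradient, and a server combines these into an estimate of the global gradient. The uplink traffic is a major cost of training, and many compressors have been designed to reduce it. The popular ones are nonlinear and biased. They keep the signs of the entries [2], the largest entries [3], or a low-rank approximation [4].

Zhang, Tao, Wang and Xu [1] asked how much communication aggregation requires, and cast the question as a chief executive officer (CEO) problem [5], [6]. They took both the global gradient and the mini-batch noise to be Gaussian, derived the rate region for unbiased estimators, and left biased estimators open. The two Gaussian assumptions have different standing. The noise is an average over a mini-batch, so the central limit theorem supports it. Nothing similar applies to the global gradient, and sparse or low-rank compressors are used because it is believed to have structure. This leads to a basic question: what is the minimum communication cost when the global gradient has an arbitrary distribution, and must the workers exploit its structure nonlinearly to attain it?

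For a Gaussian source, the quadratic CEO problem was solved by Oohama [7], [8] and by Prabhakaran, Tse and Ramchandran [9]. For other memoryless sources in Gaussian noise, Eswaran and Gastpar [10] gave an upper bound in terms of the variance and a lower bound in terms of the entropy power. Their bounds meet in the Gaussian case. Seo and Varshney [11] determined the order of decay of the distortion for regular memoryless models. Under logarithmic loss, Courtade and Weissman [12] characterized the memoryless problem up to an optimization over test channels. Work on distributed estimation gives minimax rates, typically up to constant or logarithmic factors, for particular parameter sets such as cubes and sparse vectors [13]–[16]. On the achievability side, Kipnis and Reeves [17] showed that random spherical codes behave like Gaussian channels for general estimation problems.

To our knowledge, no sharp converse is available for a general source. There are two obstacles. Without independence between coordinates, the usual single-letter reduction is unavailable. In addition, a local expansion in Fisher information is not valid in high dimension. Even if each worker has a low signal-to-noise ratio per coordinate, the gradient is far from any fixed reference point, and a worker may be able to decode part of it outright. The same obstacles arise in Gaussian relay networks, where the source is a codebook [18]–[21].

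We overcome both obstacles when the number of workers is large. Our contributions are as follows.

- *A converse for all sources:* For every code we construct a linear Gaussian experiment of essentially the same rate. It carries nearly as much information about every function of the gradient, and its mean square error is nearly as small. The bound is non-asymptotic. It depends on the source only through an upper bound on its variance per coordinate, and it does not depend on the dimension.

- *A matching scheme:* The experiment is realized by a code with one short pilot round. For such codes, this determines the rate-distortion trade-off of every source to first order in $K$.

- *Explicit formulas:* We obtain the limiting distortion-rate function of the classical CEO problem, without feedback, for every memoryless source of finite variance. We also show that compress-and-forward with time sharing attains the limiting capacity of the Gaussian diamond network with many weak relays, even when the relays know the codebook.

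Section II collects the tools we use, and Section III formulates the problem. Section IV states the main results, Section V derives the explicit formulas, and Section VI concludes. Complete proofs are in the appendices.

## II. Basics of Gaussian Observations

### A. Notation

Logarithms are natural, and $c,c_1$ denote universal constants; $c$ may change from line to line. We write $|\cdot|$ for the Euclidean norm, $\|\xi\|=(\mathbb E|\xi|^2)^{1/2}$, and $\operatorname{mmse}(\xi|S)=\|\xi-\mathbb E[\xi|S]\|^2$. The standard Gaussian law on $\mathbb R^n$ is $\gamma$, and $\Phi$ is the standard normal distribution function.

An *observation of $X$ with precision* $Q\succeq0$ is $QX+Q^{1/2}N$, where $N\sim\gamma$ is fresh noise. Precision $t$ means $tI$. The matrix $Q$ may depend on variables that are already known.

The sum of independent observations is a sufficient statistic for $X$, and their precisions add. Hence an observation with precision $Q$ can be *split*, using independent randomness, into independent observations whose precisions sum to at most $Q$.

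### B. Four Known Results

**Fact 1** (I-MMSE [22]). Let $\mathbb E|X|^2<\infty$, and let $U_\tau$ be an observation with precision $\tau Q$. Suppose that $Q$ is a bounded function of $S$ and that the noise is independent of $(X,S,V)$. Then
$$I(V;U_1|S)=\frac12\int_0^1\big\|Q^{1/2}\big(\mathbb E[X|S,V,U_\tau]-\mathbb E[X|S,U_\tau]\big)\big\|^2d\tau.\tag{1}$$
The usual statement is the case $V=X$. The general case follows from $I(V;U_1|S)=I(X;U_1|S)-I(X;U_1|S,V)$.

**Fact 2** (Talagrand [23]). Let $\xi$ have law $\nu$ with $D_{\rm KL}(\nu\|\gamma)<\infty$. Define its *triangular transform* by $G_i=\Phi^{-1}(F_i(\xi_i|\xi_1,\dots,\xi_{i-1}))$, where $F_i$ is the conditional distribution function. Then $G\sim\gamma$, each $\xi_i$ is a function of $G_1,\dots,G_i$, and $\|\xi-G\|^2\le2D_{\rm KL}(\nu\|\gamma)$. In particular, for every $\theta\in\mathbb R^n$,
$$D_{\rm KL}(\nu\|\gamma)\ge\tfrac12|\mathbb E\xi|^2\ge\langle\theta,\mathbb E\xi\rangle-\tfrac12|\theta|^2.\tag{2}$$

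**Fact 3** (Brascamp–Lieb [24]). If $Y$ has density $e^{-\varphi}$, with $\varphi$ smooth and $\nabla^2\varphi\succ0$, then every smooth square-integrable function $u$ satisfies
$$\operatorname{Var}u(Y)\le\mathbb E\langle\nabla u,(\nabla^2\varphi)^{-1}\nabla u\rangle.$$

**Fact 4** (Li–El Gamal [25]). With common randomness, any channel $Y\to U$ can be simulated exactly by a prefix-free message of expected length at most $I+\log(1+2I)+4$ nats, where $I=I(Y;U)$.

## III. Problem Formulation

### A. Codes for Model Aggregation

The global gradient is a random vector $X\in\mathbb R^n$ with a known law. We assume only that
$$\mathbb E|X-\mathbb EX|^2\le n\sigma_X^2$$
for some $\sigma_X>0$. Worker $k$ observes $Y_k=X+\sigma_NN_k$, where the $N_k\sim\gamma$ are independent of each other and of $X$. All parties share a random variable $\omega$ that is independent of the data.

A *code with $K_0$ pilot workers and $K$ main workers* has three steps.

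1. Each pilot worker sends a function of its observation and $\omega$. The server broadcasts these messages.
2. Each main worker $k$ sends a function $C_k$ of $Y_k$, $\omega$ and the broadcast.
3. The server computes an estimate $\hat X$ from $\omega$ and the collection $\mathcal C$ of all messages.

Each message is prefix-free given what was public when it was sent. The *sum rate* is the expected total length of the messages in nats, divided by $n$. The *distortion* is $\frac1n\mathbb E|X-\hat X|^2$, and $\hat X$ need not be unbiased.

Let $D^\star(K_0,K,R)$ be the infimum of the distortion at sum rate at most $R$. The classical CEO problem is the case $K_0=0$. Block codes are included, because $n$ and the law of $X$ are arbitrary.

### B. Linear Designs

A *$(t,K,R)$-design* first takes a pilot observation $Z$ with precision $t/\sigma_N^2$. It then selects a matrix $J=J(Z,\omega)$ satisfying
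$$0\preceq J\prec I,\qquad-\frac K{2n}\,\mathbb E\log\det(I-J)\le R.\tag{3}$$
Finally, it takes one observation $U$ with precision $KJ/\sigma_N^2$. Its output is $O=(\omega,Z,U)$. Define
$$D_{\rm lin}(t,K,R)=\inf\tfrac1n\operatorname{mmse}(X|O),$$
where the infimum is over all $(t,K,R)$-designs. This quantity involves no encoders or codebooks.

We measure errors using
$$D_0=\min\{\sigma_X^2,\ \sigma_N^2/K\},\qquad \ell=\log(2\sigma_N^2/D_0).$$
Here $D_0$ is the better of two elementary distortion guarantees, those of the prior mean and of the uncompressed average.

## IV. Rate-Distortion Results

### A. Converse

**Theorem 1.** There is a universal constant $c$ with the following property. Let $0<\varepsilon<1$ and
$$K\ge c\,\varepsilon^{-14}\ell^2.\tag{4}$$
Consider any dimension $n$, any law of $X$, and any code with $K_0$ pilot workers, $K$ main workers and sum rate at most $R$. Then there is a $(K_0+\varepsilon K,\,K,\,R+4/\varepsilon)$-design whose output $O$ has both of the following properties.

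(a) For every $V$ such that $(V,X)$ is independent of the noises and the common randomness,
$$I(V;\omega,\mathcal C)\le I(V;O)+\varepsilon n.$$

(b) For every fixed matrix $0\preceq Q\preceq I$,
$$\big\|Q^{1/2}(X-\mathbb E[X|O])\big\|^2\le\big\|Q^{1/2}(X-\hat X)\big\|^2+\varepsilon nD_0.$$

In particular,
$$D^\star(K_0,K,R)\ge D_{\rm lin}(K_0+\varepsilon K,\,K,\,R+4/\varepsilon)-\varepsilon D_0.\tag{5}$$

*Proof:* We outline the idea here; Appendix B contains the proof. Given its message, we transport a worker's observation $Y$ to a standard Gaussian vector $G$. The matrix $\mathbb E[YG^\top]$ measures what the message has failed to convey, and the rate bounds its determinant from below. This matrix defines a Gaussian test channel that replaces the encoder.

The main step is a linear response estimate, Lemma 2. After conditioning on a random number of extra observations, a posterior mean behaves like a linear function of $Y$ when tested against any Gaussian vector. This holds even when the nonlinear part is as large in mean square as the linear part. The estimate lets us replace the encoders one group at a time. ∎

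**Remark 1.** Part (a) is an approximate version of the less-noisy order of Körner and Marton [26]. Several ingredients of the proof have known origins:

- Conditioning on a random amount of side information is the pinning idea of [27], [28].
- Chaining with mutual information appears in [29], [30].
- Transport maps are used for entropy inequalities and converses in [20], [31].
- The posterior in Step 3 of Lemma 2 has the conjugate form of [32].

We believe that Lemma 2 and the resulting comparison of encoders are new.

### B. Achievability

**Theorem 2.** Let $t\ge0$ be an integer, let $K'=K+2t$, and put
$$R'=R+t\log\Big(2+\frac{\sigma_X^2}{\sigma_N^2}\Big)+\frac K2\min\Big\{\frac{\sigma_X^2}{\sigma_N^2},\frac1t\Big\},$$
$$\rho_n=\frac{K'}n\Big(\log\Big(1+\frac{2nR'}{K'}\Big)+4\Big).$$
The output of every $(t,K,R)$-design can be produced exactly by a code with $2t$ pilot workers, $K$ main workers and sum rate at most $R'+\rho_n$. Hence
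$$D^\star(2t,K,R'+\rho_n)\le D_{\rm lin}(t,K,R).$$

*Proof:* See Appendix A. ∎

**Remark 2.** Suppose that $\sigma_X\le\sigma_N$, $K_0\le\varepsilon K$, $R=Kr$ with $r$ fixed, and (4) holds. By the two theorems, any code can be replaced by a linear Gaussian one at the following price:

- $O(\varepsilon K)$ additional workers;
- $O(\varepsilon+n^{-1}\log(2n))$ additional nats per worker and coordinate;
- $\varepsilon D_0$ additional distortion.

Thus signs, thresholds, local low-rank approximations and learned encoders give no first-order gain over a quantized linear sketch. The structure of the gradient matters only for the choice of $J$ and for the decoder.

The distortion error is at most $\varepsilon\sigma_X^2$, and (4) depends on $\sigma_X$ only logarithmically. The statement therefore remains informative for very sparse or low-rank gradients.

**Remark 3.** In general, $J$ must be allowed to depend on the data. Suppose that $X$ is white Gaussian on a randomly chosen one of two halves of the coordinates, and zero on the other. For large $n$, each worker can identify the active half and spend all its rate there, which a fixed matrix cannot do.

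**Remark 4.** A nonsingular noise covariance common to all workers, such as one with different variances in different layers, reduces to our model by whitening. Part (b) then covers the resulting weighted distortion.

## V. Explicit Formulas

We now evaluate the design problem in two cases. In both, each worker is weak, the total signal-to-noise ratio is fixed, and the pilot turns out to be unnecessary.

### A. Memoryless Gradients

Let $\mu$ be a law on $\mathbb R$ with finite positive variance. Write $\operatorname{mmse}_\mu(q)$ for the minimum mean square error in estimating a sample of $\mu$ from an observation with precision $q$.

**Corollary 1.** Fix $\lambda,r>0$. Let $X$ have i.i.d. coordinates with law $\mu$, and let $\sigma_N^2=K/\lambda$. Then
$$\lim_{K\to\infty}\ \inf_nD^\star(0,K,Kr)=\breve\psi(r),$$
where $\breve\psi$ is the lower convex envelope on $[0,\infty)$ of
$$\psi(r)=\operatorname{mmse}_\mu\big(\lambda(1-e^{-2r})\big).$$

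*Proof:* See Appendix C. ∎

**Remark 5.** In this scaling, the sum-rate formula of [1] corresponds to an unbiased estimate with variance $1/(\lambda(1-e^{-2r}))$. Corollary 1 shows that, for every $\mu$, the best biased estimator applies a Bayesian denoiser to such an estimate, possibly with two different rates on two sets of coordinates. The formula covers sparse laws with an atom at zero, whose entropy power vanishes.

### B. Codebook Sources and the Diamond Network

The next result uses the full generality of Theorem 1, since the source is an arbitrary codebook.

A transmitter sends a codeword $X\in\mathbb R^n$ with $|X|^2\le n\lambda/K$. Each of $K$ relays observes $X+N_k$ and has a noiseless link of $r$ nats per symbol to the destination. The relays know the codebook and may process their observations in any way. Let $\mathsf C_K(\lambda,r)$ be the capacity.

**Corollary 2.** For all $\lambda,r>0$,
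$$\lim_{K\to\infty}\mathsf C_K(\lambda,r)=\bar\phi(\lambda,r),$$
where $\bar\phi$ is the upper concave envelope on $[0,\infty)^2$ of
$$\phi(\lambda,r)=\tfrac12\log\big(1+\lambda(1-e^{-2r})\big).$$

*Proof:* See Appendix D. ∎

**Remark 6.** The achievable rate is that of compress-and-forward [18]. The cut-set bound tends to $\frac12\log(1+\lambda)$ for every $r>0$, whereas $\bar\phi(\lambda,r)\le\sqrt{\lambda r/2}$. Improvements on the cut-set bound for Gaussian relay channels are given in [19]–[21]. We know of no earlier converse that identifies this limit.

## VI. Conclusion

We have shown that model aggregation in Gaussian noise reduces to linear design, for every gradient distribution, once the number of workers is large. The reduction gives explicit limits for memoryless non-Gaussian gradients and for the diamond network.

The result is first order in $K$. The exponent in (4) has not been optimized and does not give useful numerical bounds at present system sizes. The two theorems match up to $o(K)$ in the sum rate, so they are sharp when the rate per worker and coordinate stays bounded away from zero. For general sources, the matching scheme uses the pilot round. The second-order term, non-Gaussian noise, and protocols with many rounds of feedback are not treated here.

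## Appendix A: Proof of Theorem 2

Rescale so that $\sigma_N=1$. Each pilot worker uses Fact 4 to deliver $Y_k+N_k'$, where $N'_k\sim\gamma$ is fresh. This is equivalent to an observation with precision $1/2$, and its mutual information with $Y_k$ is at most $\frac n2\log(2+\sigma_X^2)$. The $2t$ pilot outputs together give $Z$, so after the broadcast everyone knows $J$.

Conditionally on $Z$ and the design's randomness, each main worker simulates the channel
$$U_k=JY_k+(J-J^2)^{1/2}N_k'.$$
Each worker uses its own independent part of the common randomness. Given $X$ and the pilot, the $U_k$ are independent Gaussian vectors with mean $JX$ and covariance $J$. Thus $U=\sum_kU_k$ is the required observation.

By the chain rule and (1),
$$\begin{aligned}I(Y_k;U_k|Z,\omega)&=I(X;U_k|Z,\omega)+I(Y_k;U_k|X,Z,\omega)\\&\le\tfrac n2\min\{\sigma_X^2,1/t\}-\tfrac12\mathbb E\log\det(I-J).\end{aligned}$$
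The $K'$ mutual informations sum to at most $nR'$. By Jensen's inequality, the overheads in Fact 4 sum to at most $n\rho_n$. ∎

## Appendix B: Proof of Theorem 1

Rescale so that $\sigma_N=1$. We first prove two lemmas.

**Lemma 1.** Let $Y\in\mathbb R^n$ have finite second moment, and let $C$ be a discrete function of $Y$ with $h(Y|C)>-\infty$. There is a function $G$ of $Y$, with law $\gamma$ and independent of $C$, such that $\Gamma=\mathbb E[YG^\top]$ satisfies
$$\Gamma\Gamma^\top\preceq\operatorname{Cov}(Y),\qquad\log\det\Gamma\ge h(Y|C)-\tfrac n2\log(2\pi e).$$

*Proof:* Let $G$ be the triangular transform of $Y$ under its law given $C$. The first claim is $\operatorname{Cov}(Y-\Gamma G)\succeq0$.

For a scalar $\xi$, put $a=e^{h(\xi)}/\sqrt{2\pi e}$. Apply Fact 2 to $\xi/a$ and expand the square. This gives $\mathbb E[\xi G_\xi]\ge a$, where $G_\xi$ is the transform of $\xi$.

Use this bound for $Y_i$ given $(C,Y_1,\dots,Y_{i-1})$, and average with Jensen's inequality:
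$$\log\Gamma_{ii}\ge h(Y_i|C,Y_1,\dots,Y_{i-1})-\tfrac12\log(2\pi e).$$
Since $Y_i$ is a function of $(C,G_1,\dots,G_i)$, the matrix $\Gamma$ is lower triangular. Summing over $i$ proves the second claim. ∎

**Lemma 2** (linear response). Let $X,f\in\mathbb R^n$ and $B$ be jointly distributed, with $X,f$ square integrable and
$$\operatorname{mmse}(X|B)\le v,\qquad\operatorname{mmse}(f|B)\le v,\qquad0<v\le n.$$
Let $Y,Y_1',\dots,Y_p'$ be observations of $X$ with precision $1$, whose noises are independent of each other and of $(X,f,B)$. Let $s$ be independent of everything else and uniform on $\{0,\dots,p-1\}$. Put
$$T=(B,s,Y_1',\dots,Y_s'),\qquad\Sigma_0=\operatorname{Cov}(X|T),\qquad M_0=\operatorname{Cov}(f,X|T).$$
Let $G$ be a function of $(T,Y)$ whose law given $T$ is $\gamma$, and let $\Gamma=\mathbb E[YG^\top|T]$. Then, for every matrix $A=A(T)$ with $AA^\top\preceq I$,
$$\Big|\mathbb E\langle AG,f\rangle-\mathbb E\operatorname{tr}\big(A^\top M_0(I+\Sigma_0)^{-1}\Gamma\big)\Big|\le\frac{c\,v\log(2n/v)}{\sqrt p}.\tag{6}$$

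*Proof:* Write $\Sigma_1=\operatorname{Cov}(X|T,Y)$ and $M_1=\operatorname{Cov}(f,X|T,Y)$. For an integer $m\ge1$, define
$$\Pi_m=I+m\operatorname{Cov}(f|T),\qquad\Theta_m=I+m(\Sigma_0+\Sigma_1).$$

*Step 1: one more observation changes the covariances little.* Adding $Y$ to $T$ has the same law as adding $Y'_{s+1}$. Telescoping over $s$ therefore gives
$$\delta:=\big\|\mathbb E[f|T,Y]-\mathbb E[f|T]\big\|^2\le v/p.\tag{7}$$

Let $\Xi_0$ and $\Xi_1$ be the $2n\times2n$ covariance matrices of $(f,X)$ given $T$ and given $(T,Y)$, respectively. Put $P_i=I+m\Xi_i$. Let $x_j>-1$ be the eigenvalues of $P_0^{-1/2}(P_1-P_0)P_0^{-1/2}$.

Since $\mathbb E[P_1|T]\preceq P_0$, we have $\mathbb E\sum_jx_j\le0$. Telescoping again,
$$\mathbb E\sum_j\big(x_j-\log(1+x_j)\big)\le\mathbb E\log\det P_0-\mathbb E\log\det P_1\le\frac{2mv}p.$$
The last step uses $0\le\log\det(I+m\Xi)\le m\operatorname{tr}\Xi$.

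For $x>-1$ we have $x^2/(2+x)\le2(x-\log(1+x))$. Hence
$$\mathbb E\operatorname{tr}\big[P_0^{-1}(P_1-P_0)(P_0+P_1)^{-1}(P_1-P_0)\big]\le\frac{4mv}p.$$

The inverse of a positive definite matrix dominates the inverse of any principal block, padded with zeros. The $(f,f)$ block of $P_0$ is $\Pi_m$. The $(X,X)$ block of $P_0+P_1$ is at most $2\Theta_m$. The $(f,X)$ block of $P_1-P_0$ is $m(M_1-M_0)$. Therefore
$$\mathbb E\operatorname{tr}\big[\Pi_m^{-1}(M_1-M_0)\Theta_m^{-1}(M_1-M_0)^\top\big]\le\frac{8v}{mp}.\tag{8}$$

*Step 2: the nonlinear residual.* Let $\widetilde M=M_0(I+\Sigma_0)^{-1}$, which is the coefficient of the linear regression of $f$ on $Y$ given $T$. Define
$$u(y)=\mathbb E[f|T,Y=y]-\mathbb E[f|T]-\widetilde M\big(y-\mathbb E[X|T]\big).$$
The left side of (6) equals $|\mathbb E\langle AG,u(Y)\rangle|$. By orthogonality,
$$\|u(Y)\|^2+\mathbb E\operatorname{tr}\big[\widetilde M(I+\Sigma_0)\widetilde M^\top\big]=\delta.\tag{9}$$

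The law of $X$ given $(T,Y=y)$ has density $\exp(\langle y,x\rangle-|x|^2/2-\Lambda(y))$ with respect to its law given $T$, where
$$\Lambda(y)=\log\mathbb E\big[e^{\langle y,X\rangle-|X|^2/2}\,\big|\,T\big].$$
Differentiating shows that $\nabla^2\Lambda=\Sigma_1$, and that $u$ is smooth with Jacobian
$$\nabla u=M_1-\widetilde M=(M_1-M_0)+\widetilde M\Sigma_0.$$
We have $\Sigma_0\Theta_m^{-1}\Sigma_0\preceq\Sigma_0/m$ and $\Pi_m\succeq I$. Combining these with (7)–(9) gives
$$\mathbb E\operatorname{tr}\big[\Pi_m^{-1}\nabla u\,\Theta_m^{-1}(\nabla u)^\top\big]\le\frac{18v}{mp}.\tag{10}$$

*Step 3: posterior samples.* Given $(T,Y)$, draw the following variables independently:

- samples $X_0,X_1,\dots$ from the law of $X$ given $(T,Y)$;
- observations $\widetilde Y_1,\widetilde Y_2,\dots$ of $Y$, each with precision $\Sigma_0$.

Let $\mathcal F_m=(T,X_0,\dots,X_m,\widetilde Y_1,\dots,\widetilde Y_m)$.

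The density of $Y$ given $T$ is proportional to $e^{-|y|^2/2+\Lambda(y)}$. By Bayes' rule, its density given $\mathcal F_m$ is proportional to
$$\exp\Big(-\tfrac12|y|^2-m\Lambda(y)-\tfrac m2y^\top\Sigma_0y+\langle b,y\rangle\Big),$$
where $b$ is a function of $\mathcal F_m$. The Hessian of its negative logarithm is $\Theta_m$, whatever the law of $X$.

Put $u_m=\mathbb E[u(Y)|\mathcal F_m]$. Apply Fact 3 to each coordinate of $\Pi_m^{-1/2}u$ and use (10):
$$\big\|\Pi_m^{-1/2}(u(Y)-u_m)\big\|^2\le\frac{18v}{mp}.\tag{11}$$

The samples reveal little about $G$. Given $(T,X_0)$, the vector $Y$ is Gaussian with covariance $I$. Conditional independence and (1) then give
$$I(Y;\mathcal F_m|T)\le(m+1)I(X;Y|T)+\tfrac12\mathbb E\log\det(I+m\Sigma_0)\le\tfrac12(2m+1)v.$$
By (2), the vector $G_m=\mathbb E[G|\mathcal F_m]$ satisfies $\|G_m\|^2\le(2m+1)v$. Also $\mathbb E[G_mG_m^\top|T]\preceq I$. Consequently
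$$\big\|\Pi_m^{1/2}AG_{2m}\big\|^2\le(4m+1)v+mv\le6mv,\qquad\big\|\Pi_m^{1/2}AG\big\|^2\le n+mv.\tag{12}$$

*Step 4: chaining.* Let $m_*$ be the least power of two with $m_*\ge n/v$. Decompose
$$u(Y)=u_1+\sum_{m=1,2,4,\dots,m_*/2}(u_{2m}-u_m)+\big(u(Y)-u_{m_*}\big).$$
By (7) and (9), the first term contributes
$$|\mathbb E\langle AG,u_1\rangle|\le\|G_1\|\,\|u(Y)\|\le v\sqrt{3/p}.$$
For each middle term, the Cauchy–Schwarz inequality with (11) and (12) gives
$$|\mathbb E\langle AG,u_{2m}-u_m\rangle|=|\mathbb E\langle AG_{2m},u_{2m}-u_m\rangle|\le\sqrt{6mv\cdot\frac{18v}{mp}}\le\frac{11v}{\sqrt p}.$$
The last term obeys the same bound, because $n+m_*v\le2m_*v$. There are at most $3+\log_2(n/v)$ terms, which proves (6). ∎

We now prove the theorem.

### 1) Parameters

Set
$$L=\frac{\varepsilon K}4,\qquad v=n\min\Big\{\sigma_X^2,\frac1L\Big\},\qquad p=\lceil c_1\varepsilon^{-6}\ell^2\rceil,\qquad g=\Big\lceil\frac{8p}\varepsilon\Big\rceil.$$
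If the constant in (4) is large enough, then $L\ge g$. Moreover,
$$nD_0\le v\le\min\{n,\,4nD_0/\varepsilon\},\qquad\log(2n/v)\le\ell.\tag{13}$$

Let $B$ consist of $\omega$, the raw observations of the pilot workers, and one further observation with precision $L$. Then $\operatorname{mmse}(X|B)\le v$. Each $C_k$ is a function of $(B,Y_k)$, and the prefix condition gives $\sum_kH(C_k|B)\le nR$.

Let $B'$ consist of $B$, an independent variable $\zeta$ uniform on $[0,L]$, and a further observation with precision $\zeta$.

### 2) Construction of the design

Partition the main workers into at most $2K/g$ groups of size at most $g$. Give each group its own independent index $s$ and its own observations $Y_1',\dots,Y_p'$. These define $T$ and $\Sigma_0$ for the group as in Lemma 2.

For each worker $k$ in the group, apply Lemma 1 to $(Y_k,C_k)$ conditionally on $T$. This gives $G_k$ and $\Gamma_k=\Gamma_k(T)$. Define
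$$A_k=(I+\Sigma_0)^{-1}\Gamma_k,\qquad J_k=I-A_kA_k^\top.$$
Since $\Gamma_k\Gamma_k^\top\preceq I+\Sigma_0$ and $\det\Gamma_k>0$, we have $0\preceq J_k\prec I$. Also,
$$h(Y_k|C_k,T)=h(Y_k|T)-H(C_k|T)\ge\tfrac n2\log(2\pi e)-H(C_k|B).$$
It follows that
$$-\tfrac12\mathbb E\log\det(I-J_k)=\mathbb E\log\det(I+\Sigma_0)-\mathbb E\log\det\Gamma_k\le v+H(C_k|B).$$

Put $J=\frac1K\sum_kJ_k$. Since $\log\det$ is concave and $Kv/n\le4/\varepsilon$, the matrix $J$ satisfies (3) with rate $R+4/\varepsilon$.

For a group $\mathcal G$, let $U_{\mathcal G}$ be an observation with precision $J_{\mathcal G}=\sum_{k\in\mathcal G}J_k$. Let $S_0$ consist of $B'$ and all the messages. Let $S_1$ consist of $B'$ and the pairs $(T,U_{\mathcal G})$ of all groups. We claim that, for every $V$ as in the theorem,
$$I(V;S_0)\le I(V;S_1)+Ke_0,\qquad e_0=c\,v\Big(\frac\ell{\sqrt p}+\sqrt{\frac gL}\Big).\tag{14}$$

### 3) Replacing one group

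Order the groups and fix one of them, $\mathcal G$. Let $W$ consist of $B'$, the pairs $(T,U)$ of the earlier groups, and the messages of the later groups. By the chain rule, (14) follows if we prove
$$I\big(V;(C_k)_{k\in\mathcal G}\,\big|\,W,T\big)\le I(V;U_{\mathcal G}|W,T)+|\mathcal G|e_0.\tag{15}$$

Let $\mathcal Y$ collect the observations $(Y_k)_{k\in\mathcal G}$ and $Y_1',\dots,Y_p'$ of this group. Their total precision is at most $2g$, and their noises are independent of $(X,V,W)$.

Let $a(z)$ be the value of $\operatorname{mmse}(X|W)$ when $\zeta$ is set to $z\ge0$. The function $a$ is nonincreasing, and $a(0)\le v$. Hence
$$\operatorname{mmse}(X|W)-\operatorname{mmse}(X|W,\mathcal Y)\le\frac1L\int_0^L\big(a(z)-a(z+2g)\big)dz\le\frac{2gv}L.$$
The same bound holds with $(W,V)$ in place of $W$.

Define
$$f=\mathbb E[X|W,V]-\mathbb E[X|W],\qquad f_S=\mathbb E[X|W,S,V]-\mathbb E[X|W,S].$$
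For every $S$ that can be generated from $(W,\mathcal Y)$ and independent randomness, the two bounds above give
$$\|f\|,\ \|f_S\|\le\sqrt v,\qquad\|f_S-f\|\le\eta:=2\sqrt{2gv/L}.\tag{16}$$

Since $J_{\mathcal G}\preceq|\mathcal G|I$, an observation with precision $\tau J_{\mathcal G}$, $\tau\le1$, can be generated in this way by splitting. So (1) and (16) give
$$I(V;U_{\mathcal G}|W,T)\ge\sum_{k\in\mathcal G}\Big(\tfrac12\mathbb E\langle f,J_kf\rangle-\eta\sqrt v\Big).\tag{17}$$

Now fix $k\in\mathcal G$, and let $W'$ consist of $W$, $T$ and the earlier messages of the group. We omit the index $k$ from $Y,C,G,A$. By (1) and (16),
$$I(V;Y|W')\le\tfrac12\|f\|^2+\eta\sqrt v.\tag{18}$$

We next bound from below the information that the message loses. The vector $G$ has law $\gamma$ given $(C,T)$, and
$$I(G;W'|C,T)\le I(Y;W'|T)\le I(Y;X|T)\le v/2.$$
Let $G'$ be the triangular transform of $G$ under its law given $(C,W')$. It is a function of $(Y,W')$ and has law $\gamma$ given $(C,W')$. By Fact 2, $\|G'-G\|^2\le v$.

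The vector $A^\top f$ is a function of $(V,W')$. Data processing and (2) therefore give
$$I(V;Y|C,W')\ge I(V;G'|C,W')\ge\mathbb E\langle AG',f\rangle-\tfrac12\|A^\top f\|^2.\tag{19}$$

Take $S=(W',Y)$. Then $\mathbb E[f_S|S]=0$, and $A(G'-G)$ is a function of $S$. Thus
$$|\mathbb E\langle A(G'-G),f\rangle|=|\mathbb E\langle A(G'-G),f-f_S\rangle|\le\eta\sqrt v.\tag{20}$$

The triple $(X,f,B)$ is independent of this group's noises and index, so Lemma 2 applies. Since $(I+\Sigma_0)^{-1}\Gamma_k=A$, it gives
$$\mathbb E\langle AG,f\rangle\ge\mathbb E\big\langle A^\top f,\,A^\top(X-\mathbb E[X|T])\big\rangle-\frac{cv\ell}{\sqrt p}.$$
If $f$ is replaced by $f_T$, the expectation on the right equals $\|A^\top f_T\|^2$. By (16), this replacement costs at most $\eta\sqrt v$, and $\|A^\top f_T\|^2\ge\|A^\top f\|^2-2\eta\sqrt v$. Hence
$$\mathbb E\langle AG,f\rangle\ge\|A^\top f\|^2-3\eta\sqrt v-\frac{cv\ell}{\sqrt p}.\tag{21}$$

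Finally, $I(V;C|W')=I(V;Y|W')-I(V;Y|C,W')$. Combining (18)–(21),
$$I(V;C_k|W')\le\tfrac12\mathbb E\langle f,J_kf\rangle+5\eta\sqrt v+\frac{cv\ell}{\sqrt p}.$$
Summing over $k\in\mathcal G$ and comparing with (17) proves (15), and hence (14).

### 4) Completion of the proof

Choose $c_1$ large, and then choose the constant in (4) large. This makes $e_0\le\varepsilon^3v/32$. By (13),
$$e_0\le\varepsilon^2nD_0/8.\tag{22}$$

The observations in $B'$, together with the extra observations of all groups, have total precision at most
$$K_0+2L+\frac{2Kp}g\le K_0+3L.$$
They can be obtained by splitting a pilot $Z$ with precision $K_0+4L=K_0+\varepsilon K$, which leaves precision $L$ unused. The $U_{\mathcal G}$ can be obtained by splitting one observation with precision $KJ$.

Include the auxiliary randomness in the design's $\omega$. We then have a design, independent of the choice of $V$, whose output $O$ determines $S_1$. Since $KD_0\le1$, part (a) follows from (14) and (22).

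For part (b), let $V$ be a fresh observation with precision $LQ$. For $i=0,1$ we have $I(V;S_i)=I(V;X)-I(X;V|S_i)$. So (14) becomes
$$I(X;V|S_1)\le I(X;V|S_0)+Ke_0.$$
By (1), the left side is at least $\frac L2\|Q^{1/2}(X-\mathbb E[X|S_1,V])\|^2$. The estimate $\hat X$ is a function of $S_0$, so (1) also gives $I(X;V|S_0)\le\frac L2\|Q^{1/2}(X-\hat X)\|^2$.

The unused part of the pilot can supply $V$. Therefore
$$\big\|Q^{1/2}(X-\mathbb E[X|O])\big\|^2\le\big\|Q^{1/2}(X-\hat X)\big\|^2+\frac{2Ke_0}L.$$
By (22), the last term is at most $\varepsilon nD_0$. ∎

## Appendix C: Proof of Corollary 1

*Achievability.* Use Theorem 2 with $t=0$ and a fixed diagonal matrix $J$ with entries $1-e^{-2r_i}$. The distortion is $\frac1n\sum_i\psi(r_i)$. The rate per worker is
$$\frac1n\sum_ir_i+\frac{\lambda\sigma_X^2}{2K}+\frac{\rho_n}K.$$
Let $n\to\infty$ and then $K\to\infty$. Since $\breve\psi$ is continuous on $(0,\infty)$, this gives the upper bound.

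*Converse.* Fix $\varepsilon$. Here $\ell=O(\log K)$, so (4) holds for large $K$, uniformly in $n$. Consider the design of Theorem 1. Its pilot has precision $\tau=\varepsilon\lambda$.

Given $(Z,\omega)$ and all coordinates of $X$ other than $X_i$, the law of $X_i$ is its scalar posterior $\mu_{Z_i}$. Under this conditioning, $U$ is equivalent to a scalar observation with precision $\lambda J_{ii}$. Put $r_i=-\frac12\log(1-J_{ii})$. Then
$$\operatorname{mmse}(X_i|O)\ge\mathbb E\operatorname{mmse}_{\mu_{Z_i}}(\lambda J_{ii})\ge\mathbb E\psi(r_i)-\kappa(\tau),$$
where
$$\kappa(\tau)=\mathbb E\sup_{q\ge0}\big[\operatorname{mmse}_\mu(q)-\operatorname{mmse}_{\mu_{Z_1}}(q)\big]^+.$$

Hadamard's inequality and (3) give $\frac1n\sum_i\mathbb Er_i\le r+4/(\varepsilon K)$. The function $\breve\psi$ is convex and nonincreasing, so
$$D^\star(0,K,Kr)\ge\breve\psi\Big(r+\frac4{\varepsilon K}\Big)-\kappa(\varepsilon\lambda)-\varepsilon\sigma_X^2.$$

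It remains to show that $\kappa(\tau)\to0$ as $\tau\to0$. Extend $\operatorname{mmse}_\nu(q)$ to finite measures $\nu$ as the least integrated squared error. It is monotone and homogeneous in $\nu$.

Let $\mu^b$ be the restriction of $\mu$ to $[-b,b]$. Its optimal estimator takes values in $[-b,b]$. Using that estimator for $\mu$ gives, for every $q$,
$$\operatorname{mmse}_\mu(q)\le\operatorname{mmse}_{\mu^b}(q)+4\,\mathbb E\big[X_1^2\mathbf 1\{|X_1|>b\}\big].$$

Write $Z_1=\tau X_1+\sqrt\tau N$. The posterior density with respect to $\mu$ is proportional to $e^{Z_1x-\tau x^2/2}$. As $\tau\to0$, this function tends to $1$ uniformly on compact sets, and it is at most $e^{(\sqrt\tau X_1+N)^2/2}$. By dominated convergence, its integral also tends to $1$ almost surely.

Hence, for each $\theta\in(0,1)$, we have $\mu_{Z_1}\ge(1-\theta)\mu^b$ with probability tending to one. The quantity inside the expectation defining $\kappa$ is at most $\sigma_X^2$, so
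$$\limsup_{\tau\to0}\kappa(\tau)\le\theta\sigma_X^2+4\,\mathbb E\big[X_1^2\mathbf 1\{|X_1|>b\}\big].$$
The right side tends to zero as $\theta\to0$ and $b\to\infty$. Letting $K\to\infty$ and then $\varepsilon\to0$ completes the proof. ∎

## Appendix D: Proof of Corollary 2

*Achievability.* By [18], for every $0\le\rho\le r$ the rate
$$\min_{0\le j\le K}\Big\{(K-j)(r-\rho)+\tfrac12\log\Big(1+\frac{j\lambda}K(1-e^{-2\rho})\Big)\Big\}$$
is achievable. The expression is concave in $j$, so its minimum is at an endpoint. For $\rho<r$ and large $K$, it equals $\phi(\lambda,\rho)$. Letting $\rho\uparrow r$ and time sharing gives $\bar\phi(\lambda,r)$.

*Converse.* Let $X$ be the codeword of a uniformly distributed message. Take $\sigma_X^2=\lambda/K$ and $\sigma_N=1$. For fixed $\varepsilon$ and large $K$, Theorem 1(a) with $V=X$ gives
$$I(X;\mathcal C)\le I(X;Z)+I(X;U|Z,\omega)+\varepsilon n.$$
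By (1), $I(X;Z)\le\varepsilon\lambda n/2$.

Let $\Sigma=\operatorname{Cov}(X|Z)$. Write the eigenvalues of $K\Sigma$ as $\lambda_i$ and those of $J$ as $1-e^{-2r_i}$, both in decreasing order. The Gaussian law maximizes entropy for a given covariance. Together with Horn's product inequality for singular values [33], this gives
$$I(X;U|Z,\omega)\le\tfrac12\mathbb E\log\det\big(I+KJ^{1/2}\Sigma J^{1/2}\big)\le\mathbb E\sum_i\phi(\lambda_i,r_i).$$

We have $\frac1n\mathbb E\sum_i\lambda_i\le\lambda$ and $\frac1n\mathbb E\sum_ir_i\le r+4/(\varepsilon K)$. The function $\bar\phi$ is concave and nondecreasing in each argument. Jensen's and Fano's inequalities therefore yield
$$\mathsf C_K(\lambda,r)\le\bar\phi\Big(\lambda,\,r+\frac4{\varepsilon K}\Big)+\varepsilon\Big(1+\frac\lambda2\Big).$$
Let $K\to\infty$ and then $\varepsilon\to0$, using the continuity of $\bar\phi$ on $(0,\infty)^2$. ∎
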